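# A Non-Gaussian Min–Max Theorem and the Universality Classes of Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the high-dimensional behavior of estimators trained on augmented data when the data are not Gaussian, the transformations are not linear, and a training point may combine several observations, as in mixup. Each of the $nk$ training points is a Lipschitz function of latent Gaussian variables, which it shares with at most $k$ points, and the dimension is $O(n)$. We show that the design matrix can be replaced by one explicit linear operator in every convex–concave min–max problem on bounded sets, and in every Lipschitz algorithm with a bounded number of steps. The error vanishes if $k=o(n)$, and this range cannot be enlarged. No smoothness, separability, delocalization or central limit hypothesis is required. We obtain fixed-point equations for the law of the estimate, and a necessary and sufficient condition for Gaussian universality under Lipschitz losses. For least squares with a strongly convex penalty and centered data, Gaussian universality needs no further condition. The main tool is an interpolation between a random matrix and an operator on a space of random vectors.

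## 1 Introduction

Data augmentation trains a model on transformed versions of the observations. The transformations are typically followed by a non-linear feature map, and some of the most successful ones, such as mixup [23] and CutMix [22], merge several observations into one training point. The training set is then high-dimensional, non-Gaussian, and dependent in a pattern that does not split into independent blocks.

Huang, Orbanz and Austern [9] asked how augmentation changes the distribution of an estimate, and which features of the data decide this. They showed by a block version of Lindeberg's method that two moments suffice for noise-stable statistics. In proportional dimension, their results concern ridge and ridgeless regression with independent or locally dependent coordinates, and with nearly linear features unless the estimator is bagged. We answer the question for general strongly convex estimators and for gradient-trained networks, on data generated by arbitrary Lipschitz maps.

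Earlier work follows three lines. Universality theorems [8, 15] replace the data by Gaussian data if projections are asymptotically normal. Esmaili Mallory, Huang and Austern [7] extend this to logistic regression on block-dependent, finitely dependent and certain mixing sequences, assuming joint normality of projections. A second line solves the Gaussian problem by the convex Gaussian min–max theorem [19] and its extensions [7, 25]. A third describes the failure of universality, for independent observations and smooth separable losses [14, 20, 24]. None of these describes data that are dependent and lie outside the Gaussian class.

### 1.1 A non-technical overview

Let $X$ be the centered design matrix, and let $w$ be a vector computed from the data. Estimators are hard to analyze because $X$ and $w$ are dependent. We construct a linear operator $\mathbb X$, the *surrogate*, which acts on random vectors by

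$$\mathbb Xw\;=\;X\,\mathbb E[w]\;+\;\text{Gaussian vector independent of }X\;+\;\text{reaction terms}.$$

The random matrix is only ever applied to a deterministic vector, or used inside an expectation. Theorem 1 and its consequences show that

$$\text{law of the estimate computed from }X\;\approx\;\text{law of the estimate computed from }\mathbb X .$$

The distance is the Wasserstein distance on the whole parameter space. It therefore controls the bias, the variance and all Lipschitz test risks at once.

**Applications to specific models.** We treat regularized risk minimization with Lipschitz losses, gradient descent on networks of fixed width, and penalized least squares.

**Some key findings.**

**1) Independent blocks are not needed.** Any pattern of overlap between training points is allowed, provided each point overlaps with $k=o(n)$ points. The approximation can fail when $k$ is proportional to $n$.

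**2) Two moments and the scores determine the universality class.** For Lipschitz losses, two training sets with the same first two moments are equivalent if and only if their score vectors $Xw$, for deterministic $w$, have asymptotically the same law.

**3) Centered least squares lies in the Gaussian class.** This holds for every strongly convex penalty, however non-linear the features and augmentations are.

**Structure of the article.** Section 2 introduces the model and the surrogate, and Section 3 states the main theorem. Sections 4–6 contain the applications. The proofs are in the appendices.

## 2 Definitions

**Data and augmentation.** Let $g$ be a standard Gaussian vector in $\mathbb R^p$, with $p$ arbitrary. The augmented training points are $x_1,\dots,x_m\in\mathbb R^d$. The following is assumed throughout.

**Assumption 1.**

(i) Each $x_i$ is a $1$-Lipschitz function of $(g_a)_{a\in I_i}$, for a non-empty set $I_i\subseteq\{1,\dots,p\}$.

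(ii) Write $i\sim j$ if $I_i\cap I_j\neq\emptyset$. For each $i$, at most $k$ indices $j$ satisfy $i\sim j$.

(iii) With $n:=m/k$, we have $d\le\kappa n$ and $\eta:=k/n\le1$.

Constants $C$ depend only on $\kappa$ unless stated otherwise. Note that $1/n\le\eta$.

For example, let each observation be a Lipschitz function of its own block of $g$, as for data from a generative network [18]. Apply a Lipschitz transformation, possibly involving fresh Gaussian noise, and then a Lipschitz feature map. If each of $n$ observations is transformed $k$ times, then $n$ and $k$ have the same meaning as in [9]. For $k$ rounds of mixup or CutMix, each pairing the observations by a permutation, the assumption holds with $(n/4,4k)$ in place of $(n,k)$.

The points need not be identically distributed. One may therefore condition on class labels, mixing weights, partners, crop windows and feature weights, and require Assumption 1 conditionally. In particular, transformations may be reused across observations.

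The *design* $X\in\mathbb R^{m\times d}$ has rows $(x_i-\mathbb Ex_i)^\top/\sqrt m$. The matrix $M$ has rows $\mathbb Ex_i^\top/\sqrt m$.

**Estimates.** Let $\mathcal W\subset\mathbb R^d$ and $\mathcal U\subset\mathbb R^m$ be non-empty compact convex subsets of the unit balls. Let $\psi:\mathcal W\times\mathcal U\to\mathbb R$ be continuous, convex in $w$ and concave in $u$. We study

$$\Phi(X):=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\;u^\top Xw+\psi(w,u)\tag{1}$$

and its minimizer $\hat w$. The mean enters through a term $u^\top Mw$ in $\psi$, and is unrestricted.

**Norms.** We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{tr}$ are the operator, Frobenius and trace norms, and $\langle\cdot,\cdot\rangle_F$ is the Frobenius product. For random vectors,

$$\langle z,z'\rangle:=\mathbb E[z^\top z'],\qquad\|z\|^2:=\langle z,z\rangle,\qquad\bar z:=\mathbb Ez,\qquad\tilde z:=z-\bar z .$$

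The Wasserstein distances between laws are $W_1$ and $W_2$.

**Covariance structure.** Set $\Sigma_{ij}:=\mathrm{Cov}[x_i,x_j]$ and $N:=d+m$. Matrices on $\mathbb R^N=\mathbb R^d\times\mathbb R^m$ are split into four blocks. Define

$$K:=\begin{pmatrix}0&X^\top\\-X&0\end{pmatrix},\qquad S(V):=\begin{pmatrix}\mathbb E[X^\top V_{22}X]&0\\0&\mathbb E[XV_{11}X^\top]\end{pmatrix}.\tag{2}$$

**The surrogate.** Take a probability space $\Omega$, with $L_2(\Omega)$ separable, that carries $X$ and i.i.d. centered Gaussian matrices $Z_1,Z_1',Z_2,Z_2',\dots$ These have the covariance of $X$ and are independent of $X$. Fix an orthonormal basis $(\chi_l)$ of the mean-zero subspace of $L_2(\Omega)$. For $w\in L_2(\Omega;\mathbb R^d)$, set

$$\mathbb Xw:=X\bar w+\mathbb E[Xw]+\sum_l Z_l\,\mathbb E[\chi_lw]+\sum_l\chi_l\,\mathbb E[Z_l'w].\tag{3}$$

This is a bounded operator (Appendix B.2). The analogue of $K$ is $\mathbb K(w,u):=(\mathbb X^*u,-\mathbb Xw)$. The surrogate problem is

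$$\Phi(\mathbb X):=\min_w\max_u\;\mathbb E\big[u^\top\mathbb Xw+\psi(w,u)\big],\tag{4}$$

where $w$ and $u$ range over random elements of $\mathcal W$ and $\mathcal U$. A saddle point $(w^*,u^*)$ exists by weak compactness and the minimax theorem. We will see that $\Phi(\mathbb X)$ does not depend on $\Omega$ or on the basis.

## 3 Theoretical results

In all statements, $\mu\in(0,1]$.

**Theorem 1 (Main result).** *For every problem of the form (1),*

$$|\mathbb E\Phi(X)-\Phi(\mathbb X)|\le C\eta^{1/12}\qquad\text{and}\qquad\mathrm{Var}\,\Phi(X)\le1/n .$$

*If $\psi$ is $\mu$-strongly convex in $w$ and $\mu$-strongly concave in $u$, the first bound may be replaced by $C\eta^{1/4}/\mu^2$.*

The bound is uniform in $\psi$. This allows us to pass from values to estimates.

**Corollary 2 (Law of the estimate).** *If $\psi$ is $\mu$-strongly convex in $w$, then*

$$W_2(\hat w,w^*)^2\le C\eta^{1/12}/\mu .$$

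*The same bound holds for $\mathbb E\,|h(\hat w)-\mathbb Eh(w^*)|^2$, for every $1$-Lipschitz function $h$.*

The surrogate problem reduces to a finite system of equations. Write $\mathcal M(w,u):=\partial_w\psi\times\partial_u(-\psi)$, with subdifferentials taken relative to $\mathcal W$ and $\mathcal U$.

**Proposition 3 (Fixed-point equations).** *Let $\psi$ be strongly convex–concave. Given $z_0,b\in\mathbb R^N$ and matrices $V\succeq0$ and $Q$ with $Q+Q^\top\succeq0$, draw $\gamma\sim\mathcal N(0,S(V))$ independently of $X$. Let $z=(w,u)$ be the unique solution of*

$$0\in Kz_0+\gamma+b+S(Q)(z-z_0)+\mathcal M(z).\tag{5}$$

*Then the equations*

$$z_0=\mathbb Ez,\qquad b=\mathbb E[Kz],\qquad V=\mathrm{Var}[z],\qquad QS(V)=-\mathbb E[z\gamma^\top]\tag{6}$$

*have a solution. For every solution, $z$ has the law of $(w^*,u^*)$, and*

$$\Phi(\mathbb X)=\mathbb E\big[\psi(w,u)+(w,-u)^\top(Kz_0+\gamma)\big].$$

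The only non-Gaussian input to (5) is the vector $Kz_0=(X^\top\bar u,-X\bar w)$. The next result shows that $k=o(n)$ is necessary.

**Proposition 4 (The range of $k$).** *Fix an integer $L\ge1$. There are designs with $\eta=1/(2L)$ and $d=k\to\infty$, and problems (1), such that $\Phi(\mathbb X)-\mathbb E\Phi(X)\ge10^{-3}\sqrt\eta$.*

**Remark 1 (Comments on the main theorem).**

*(i) Scaling and stacking.* Other Lipschitz constants and radii change only the constants, by rescaling. The matrix $\mathrm{diag}(X,\dots,X)$ with $T$ blocks is a design with $\sqrt T$-Lipschitz rows and parameters $(Tm,Td,Tk)$. Its surrogate is $\mathrm{diag}(\mathbb X,\dots,\mathbb X)$. This covers matrix-valued parameters, as in multi-class classification.

*(ii) Limitations.* We do not claim that the exponents are optimal. Corollary 2 needs strong convexity, so it does not describe the ridgeless peaks studied in [9, 10]. Assumption 1(i) is stronger than the Poincaré inequality used for independent data in [24], and than the sub-Gaussian tail condition in [7].

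**Remark 2 (Related work).** For independent data, the observation that only the mean direction of the estimate remains non-Gaussian is due to [14, 20, 24], and [24] also argues by interpolation. The two series in (3) form an operator-valued circular element in the sense of free probability. Interpolating between a random matrix and a free model is the method of [1] for spectral statistics. For i.i.d. Gaussian matrices, the split into a Gaussian term and a reaction term is familiar from [3, 21], and saddle problems are lifted to $L_2$ in [5].

## 4 Risk minimization with Lipschitz losses

Consider

$$\hat w=\operatorname*{argmin}_{w\in\mathcal W}\ \frac1m\sum_{i\le m}\ell_i(x_i^\top w)+\rho(w).\tag{7}$$

The penalty $\rho$ is continuous and $\mu$-strongly convex. Each $\ell_i$ is convex and $1$-Lipschitz, and its conjugate $\ell_i^*$ has a closed domain. Examples are the logistic, hinge, absolute and Huber losses, with hard or mixed labels. This is problem (1) with

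$$\psi(w,u)=u^\top Mw+\rho(w)-\frac1m\sum_i\ell_i^*(\sqrt m\,u_i),$$

and with $\mathcal U$ contained in the cube $\mathcal C:=[-m^{-1/2},m^{-1/2}]^m$.

### 4.1 The effect of augmentation on the estimate

Suppose $M=0$ and the derivatives $\ell_i'$ are Lipschitz, so that $\psi$ is strongly concave in $u$. The first block of (5) then reads

$$0\in\partial\rho(w)+\Lambda(w-\bar w)+\mathbb E[X^\top u]+X^\top\bar u+\gamma_1,$$

where

$$\Lambda=\frac1m\sum_{i\sim j}(Q_{22})_{ij}\Sigma_{ij},\qquad\mathrm{Var}[\gamma_1]=\frac1m\sum_{i\sim j}\mathrm{Cov}[u_i,u_j]\,\Sigma_{ij}.$$

The training set thus acts on the estimate through a deterministic affine term and an additive noise. Overlapping pairs $i\neq j$ contribute to both.

**Remark 3 (Online augmentation).** Suppose the transformations are drawn independently given the observations, and the losses are differentiable. Let $\hat w_\infty$ minimize the conditional expectation of the objective (7). At $\hat w_\infty$, the objective has a subgradient that is an average of $m$ conditionally independent centered terms. Hence

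$$\|\hat w-\hat w_\infty\|^2\le(\mu m)^{-2}\sum_i\mathbb E|x_i|^2,$$

which is $O(1/k)$ if $\mathbb E|x_i|^2=O(d)$. The surrogate with $1\ll k\ll n$ therefore also describes the online estimate.

### 4.2 Gaussian and non-Gaussian regimes

Let $X$ and $X'$ be two designs that satisfy Assumption 1 with the same parameters and have the same covariance. The Gaussian matrix with the covariance of $X$ is an admissible choice of $X'$ (Appendix B.1). Fix $\mathcal W$, and define

$$\mathcal D:=\sup_{\mathcal U\subseteq\mathcal C,\ \psi}|\mathbb E\Phi(X)-\mathbb E\Phi(X')|,\qquad\varrho:=\sup_{w\in\mathcal W}W_1(Xw,X'w).$$

The first supremum includes all problems (7) and their non-separable analogues.

**Theorem 5 (Criterion for universality).** *We have*

$$(\varrho/7)^3\;\le\;\mathcal D\;\le\;2\varrho+C\eta^{1/12}.$$

*If $\mathcal U\subseteq\mathcal C$ and $\psi$ is $\mu$-strongly convex in $w$, the two minimizers satisfy $W_2(\hat w,\hat w')^2\le4\mathcal D/\mu$.*

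For $k=o(n)$, Gaussian universality of this class of problems is therefore equivalent to asymptotic normality of the score vectors in $W_1$, uniformly over $\mathcal W$. Universality of Lipschitz test risks follows from strong convexity. No separate localization hypothesis, such as Assumption 7 of [7], is needed.

## 5 Gradient-trained networks and other iterative estimators

Let $f_t:(\mathbb R^N)^{t-1}\to\mathbb R^N$ be $L$-Lipschitz with $|f_t(0)|\le L$, where $f_1$ is a constant. Consider

$$z^t=f_t(y^1,\dots,y^{t-1}),\qquad y^t=Kz^t,\qquad t\le T.\tag{8}$$

Each step multiplies one vector by $X$ and one by $X^\top$. Let $(z_*^t,y_*^t)$ be the same iteration with $\mathbb K$ in place of $K$.

**Theorem 6 (Algorithms).** *There are $C,\epsilon_0>0$, depending only on $(\kappa,L,T)$, such that*

$$W_2\big((y^t)_{t\le T},(y^t_*)_{t\le T}\big)\le C\eta^{\epsilon_0}.$$

*Moreover,*

$$y_*^t=K\bar z_*^t+\mathbb E[Kz_*^t]+\gamma^t+\sum_{r<t}S(Q_{tr})\,\tilde z_*^r .\tag{9}$$

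*Here $(\gamma^t)$ is centered Gaussian and independent of $X$, with $\mathrm{Cov}[\gamma^t,\gamma^r]=S(\mathrm{Cov}[z_*^t,z_*^r])$. The sum $-\sum_{r<t}Q_{tr}\gamma^r$ is the linear regression of $\tilde z_*^t$ on $\gamma^1,\dots,\gamma^{t-1}$.*

No convexity is required. Consider the training loss $\frac1m\sum_i\ell_i(W^\top x_i,\vartheta)$, where $W\in\mathbb R^{d\times q}$ is the first layer of a network and $\vartheta$ collects the other weights. Suppose that $q$, $\|M\|_{op}$, $|\nabla\ell_i(0)|$ and the Lipschitz constants of $\nabla\ell_i$ are bounded. Then a fixed number of gradient steps, with bounded step sizes and initialization, has the form (8). The theorem makes no claim about global minimizers of non-convex losses.

For matrices with independent entries, non-separable recursions of this kind are studied in [3, 13].

## 6 Penalized least squares

Let the last coordinate of $x_i$ be the augmented response, and suppose $\mathbb Ex_i=0$. Penalized least squares can be written as

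$$\hat w(X)=\operatorname*{argmin}_{w\in\mathbb R^d}\ \tfrac12|Xw|^2+\rho(w),$$

with $\rho=+\infty$ unless $w_d=-1$. We allow any closed $\mu$-strongly convex $\rho$ whose minimizer lies in the unit ball.

**Corollary 7.** *Fix $\kappa$ and $\mu$. If the designs $X$ and $X'$ have the same covariance, then $W_2(\hat w(X),\hat w(X'))\to0$ as $\eta\to0$, uniformly over the designs and over $\rho$.*

The two-moment principle of [9] thus holds here for arbitrary Lipschitz features, responses and augmentations, even if the scores are far from Gaussian.

## References

[1] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.

[2] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2017.

[3] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. arXiv:1708.03950.

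[4] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[5] M. Celentano, C. Cheng, A. Pananjady, K. Verchand. State evolution beyond first-order methods I. arXiv:2507.19611.

[6] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 2009.

[7] M. Esmaili Mallory, K. H. Huang, M. Austern. Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. arXiv:2502.15752.

[8] H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inform. Theory* 69, 2023.

[9] K. H. Huang, P. Orbanz, M. Austern. Gaussian and non-Gaussian universality of data augmentation. arXiv:2202.09134.

[10] K. H. Huang, H. Ye, S. Laha, M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041.

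[11] E. Krauss. A representation of maximal monotone operators by saddle functions. *Rev. Roumaine Math. Pures Appl.* 30, 1985.

[12] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.

[13] M. Lovig, T. Wang, Z. Fan. On universality of non-separable approximate message passing algorithms. arXiv:2506.23010.

[14] X. Mai, Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. *ICLR*, 2025.

[15] A. Montanari, B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

[16] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge University Press, 2012.

[17] R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. *Proc. Sympos. Pure Math.* 18, 1970.

[18] M. Seddik, C. Louart, M. Tamaazousti, R. Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. *ICML*, 2020.

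[19] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[20] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

[21] G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.

[22] S. Yun, D. Han, S. J. Oh, S. Chun, J. Choe, Y. Yoo. CutMix: regularization strategy to train strong classifiers with localizable features. *ICCV*, 2019.

[23] H. Zhang, M. Cisse, Y. Dauphin, D. Lopez-Paz. mixup: beyond empirical risk minimization. *ICLR*, 2018.

[24] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

[25] A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.

# Appendices

Appendix A generalizes the main result, and Appendix B collects tools. Appendix C proves the main result and Proposition 3. Appendices D and E prove the remaining statements.

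## A A variant of the main result

Let $J$ be a diagonal $N\times N$ matrix of signs with $JK=-KJ$ almost surely. Write $z_\pm:=(z\pm Jz)/2$. Let $z_+$ and $z_-$ range over compact convex subsets of the unit balls of the two eigenspaces of $J$, and let $\psi(z_+,z_-)$ be continuous and convex–concave. Set

$$\Psi(K):=\mathbb E\min_{z_+}\max_{z_-}\big\{z_+^\top Kz_-+\psi\big\},\qquad\Psi(\mathbb K):=\min_{z_+}\max_{z_-}\big\{\langle z_+,\mathbb Kz_-\rangle+\mathbb E\psi\big\}.$$

In the second problem the variables are random.

**Theorem 8 (Main result, generalized).** *We have $|\Psi(K)-\Psi(\mathbb K)|\le C\eta^{1/12}$. If $\psi$ is $\mu$-strongly convex–concave, the difference is at most $C\eta^{1/4}/\mu^2$.*

The choice $J=\mathrm{diag}(I_d,-I_m)$ gives the bounds on the mean in Theorem 1. The variance bound follows from (10) below and the Gaussian Poincaré inequality.

## B Auxiliary results

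### B.1 Elementary bounds

Each latent coordinate belongs to at most $k$ of the sets $I_i$. Therefore

$$\|X(g)-X(g')\|_F\le|g-g'|/\sqrt n .\tag{10}$$

The Poincaré inequality gives $\|\Sigma_{ij}\|_{op}\le1$ and $\mathbb E(u^\top Xw)^2\le|u|^2|w|^2/n$. The adjacency matrix of $\sim$ has norm at most $k$, so $\|\mathbb EX^\top X\|_{op}\le1$ and $\|\mathbb EXX^\top\|_{op}\le d/n$. Consequently

$$\|S(V)\|_{op}\le\mathrm{Tr}(V)/n\ \text{ for }V\succeq0,\qquad\|S(Q)\|_{op}\le C\|Q\|_{op}\ \text{ for all }Q.\tag{11}$$

Gaussian concentration of $|Xw|$, applied over a $\frac12$-net of the unit sphere with at most $5^d$ points, gives

$$\mathbb P(\|X\|_{op}>C+2t)\le e^{-nt^2/2}.\tag{12}$$

The Gaussian matrix with the covariance of $X$ also satisfies Assumption 1. To see this, write the Hoeffding decomposition $x_i-\mathbb Ex_i=\sum_{\emptyset\ne I\subseteq I_i}x_{i,I}$, in which terms with different $I$ are uncorrelated. For each $I$, replace the family $(x_{i,I})_i$ by an independent Gaussian family with the same covariance. Two new rows share latent variables only if $i\sim j$. Row $i$ is linear in these variables, with Lipschitz constant $\|\Sigma_{ii}\|_{op}^{1/2}\le1$.

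### B.2 The Gaussian part of the surrogate

Define

$$K_l:=\begin{pmatrix}0&Z_l'^\top\\-Z_l&0\end{pmatrix},\qquad Gz:=\sum_lK_l\,\mathbb E[\chi_lz].$$

We have $S(V)=\mathbb E[K_1VK_1^\top]=\mathbb E[K_1^\top VK_1]$. So $S$ is self-adjoint for $\langle\cdot,\cdot\rangle_F$, commutes with transposition, and preserves positivity.

The vectors $Gz$ are jointly Gaussian and independent of $X$. By Parseval's identity,

$$\mathrm{Cov}[Gz,Gz']=S(\mathrm{Cov}[z,z']).$$

In particular, $G$ is bounded by (11). Its adjoint is $G^*z=\sum_l\chi_l\mathbb E[K_l^\top z]$, and

$$\mathbb Kz=K\bar z+\mathbb E[Kz]+(G-G^*)z .$$

Thus $\mathbb K$ is skew-adjoint, with norm at most $C$. The condition $JK=-KJ$ says that certain entries of $X$ vanish. The same entries of $Z_l$ and $Z_l'$ then vanish, so $J$ also anticommutes with $G$ and $G^*$.

**Lemma 9.** *Let $\omega$ be independent of $(K_l)$, and let $y\in L_2$ be a function of $\omega$ and $Gz^1,\dots,Gz^t$. If $y+\sum_rQ_rGz^r$ is uncorrelated with every $Gz^r$, then $G^*y=-\sum_rS(Q_r)\tilde z^r$.*

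*Proof.* The conditional mean of $K_l$ given $(\omega,Gz^1,\dots,Gz^t)$ is linear in the $Gz^r$. So $y+\sum_rQ_rGz^r$ is uncorrelated with every $K_l$, and $G^*$ annihilates it. Finally, $G^*QGz=\sum_l\chi_lS(Q)\mathbb E[\chi_lz]=S(Q)\tilde z$. ∎

### B.3 Stein kernels

For a Lipschitz function $f$ and an independent copy $g'$ of $g$, let

$$\hat\partial_af(g):=\int_0^1\mathbb E'\big[\partial_af(tg+\sqrt{1-t^2}\,g')\big]\,dt .$$

Write $\hat Df$ for the corresponding Jacobian. For a vector field $\upsilon$ in the Gaussian Sobolev space, let $\delta(\upsilon):=g^\top\upsilon-\mathrm{div}\,\upsilon$. We use the following standard facts [6], [16, Ch. 2]:

$$\mathrm{Cov}[f,F]=\sum_a\mathbb E[\hat\partial_af\,\partial_aF],\qquad\delta(\hat Df^\top)=f-\mathbb Ef,\qquad\mathbb E\delta(\upsilon)^2\le\mathbb E|\upsilon|^2+\mathbb E\|D\upsilon\|_F^2 .\tag{13}$$

Set $\tau_{ij}:=\hat Dx_i\,(Dx_j)^\top$ and $\Delta_{ij}:=\tau_{ij}-\Sigma_{ij}$. Then $\|\tau_{ij}\|_{op}\le1$ and $\mathbb E\Delta_{ij}=0$. The kernel $\tau_{ij}$ depends only on the coordinates in $I_i\cup I_j$, and vanishes unless $i\sim j$. It need not be continuous in $g$, but its linear functionals concentrate.

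**Lemma 10.** *For every deterministic matrix $A$, we have $\mathbb E\langle\Delta_{ij},A\rangle_F^2\le18\|A\|_F^2$.*

*Proof.* We may assume that $x_i$ and $x_j$ are centered. Put $\upsilon:=(\hat Dx_i)^\top Ax_j$. The product rule and (13) give

$$\delta(\upsilon)=x_i^\top Ax_j-\langle\tau_{ij},A\rangle_F .$$

For a real Lipschitz function $f$, the Jacobian of $\hat Df^\top$ is

$$\int_0^1\frac t{\sqrt{1-t^2}}\,\mathbb E'\big[\nabla f(tg+\sqrt{1-t^2}\,g')\,g'^\top\big]\,dt .$$

By Bessel's inequality, its Frobenius norm is at most the Lipschitz constant of $f$, at every point. Apply this to $f=b^\top x_i$, and then set $b=Ax_j$. This gives $\|D\upsilon\|_F\le\|A\|_F+|Ax_j|$.

Since $|\upsilon|\le|Ax_j|$ and $\mathbb E|Ax_j|^2\le\|A\|_F^2$, we obtain $\mathbb E\delta(\upsilon)^2\le5\|A\|_F^2$. The Poincaré inequality gives $\mathrm{Var}[x_i^\top Ax_j]\le4\|A\|_F^2$. Finally, $(2+\sqrt5)^2\le18$. ∎

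For $v=(v',v'')$ and $y=(y',y'')$ in $\mathbb R^d\times\mathbb R^m$, define

$$Y(v,y):=\sum_a(\hat\partial_aK\,v)(\partial_aK\,y)^\top .$$

Its diagonal blocks are

$$Y_{11}=\frac1m\sum_{i\sim j}v_i''y_j''\,\tau_{ij},\qquad(Y_{22})_{ij}=\frac1m\,v'^\top\tau_{ij}\,y' .\tag{14}$$

Replacing $\tau_{ij}$ by $\Sigma_{ij}$ in (14) gives the two blocks of $S(vy^\top)$.

The $j$th column of $Y_{12}$ is $-\frac1m\sum_{i\sim j}v''_i\tau_{ij}y'$. Hence $\|Y_{12}\|_F\le|v||y|/n$, and the same holds for $Y_{21}$. Both blocks have rank at most $d$, so

$$\|Y_{12}\|_{tr}+\|Y_{21}\|_{tr}\le C|v||y|/\sqrt n .\tag{15}$$

### B.4 From values to laws

**Lemma 11.** *Let $\psi$ be $\lambda$-strongly convex in the minimizing variable $w$, with $\lambda>0$. Consider the problem for a design, with minimizer $\hat w$, and for a second design or a surrogate, with minimizer $w'$. Suppose their expected values differ by at most $\mathcal D$ for every continuous convex–concave function in place of $\psi$. Then $W_2(\hat w,w')^2\le4\mathcal D/\lambda$.*

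*Proof.* For continuous $f$ on the constraint set, let $\varphi(w):=\max_{q}\{f(q)-\frac\lambda2|w-q|^2\}$. Then $\varphi+\frac\lambda2|\cdot|^2$ is convex, so $\psi+\varphi$ is admissible.

By strong convexity, adding $\varphi$ raises the first value by at least

$$\min_w\big\{\tfrac\lambda2|w-\hat w|^2+\varphi(w)\big\}\ge f(\hat w).$$

Inserting $w'$ shows that it raises the second expected value by at most $\mathbb E\varphi(w')$. Hence $\mathbb Ef(\hat w)-\mathbb E\varphi(w')\le2\mathcal D$. By Kantorovich duality, the supremum of the left side over $f$ is $\frac\lambda2W_2(\hat w,w')^2$. ∎

## C Proof of the main result

### C.1 Proof overview

We leave the action of $K$ on means unchanged, and deform its action on fluctuations. For $\theta\in[0,\pi/2]$, write $s=\sin\theta$ and $c=\cos\theta$. For bounded random $z$, set

$$\mathbb K_\theta z:=K(\bar z+s\tilde z)+(1-s)\,\mathbb E[Kz]+c\,(G-G^*)z .$$

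This operator is skew-symmetric and anticommutes with $J$. At $\theta=0$ it is $\mathbb K$, and at $\theta=\pi/2$ it is multiplication by $K$.

We first solve the saddle problem for each $\theta$ in terms of finitely many parameters. Integration by parts then expresses the derivative of its value through the matrix $Y$. The last step shows that $Y$ concentrates in trace norm. As a result, the Jacobian of the solution only needs to be bounded, which is why $\psi$ need not be smooth.

### C.2 The solution along the path

Let $\mathcal M$ be any maximal $\mu$-strongly monotone operator on $\mathbb R^N$ whose domain lies in the ball of radius $2$. The operator $\partial_{z_+}\psi\times\partial_{z_-}(-\psi)$ is of this type if $\psi$ is $\mu$-strongly convex–concave [17]. Adding a monotone linear map preserves maximality, and the sum has a $1/\mu$-Lipschitz inverse defined on all of $\mathbb R^N$ [2].

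For parameters $\pi=(z_0,b,V,Q)$ as in Proposition 3, let $F(K,h)$ be the solution $z$ of

$$0\in K\big(z_0+s(z-z_0)\big)+(1-s)b+c^2S(Q)(z-z_0)+h+\mathcal M(z).\tag{16}$$

If $|z_0|\le2$, strong monotonicity gives

$$|F(K,h)-F(K',h')|\le\mu^{-1}\big(2\|K-K'\|_{op}+|h-h'|\big).\tag{17}$$

For each $K$, the matrix $R:=-D_hF$ exists for almost every $h$. It satisfies $\|R\|_{op}\le1/\mu$ and $R+R^\top\succeq0$.

Fix $\epsilon\ge0$. If $\epsilon>0$, assume that $\Omega$ carries $\zeta\sim\mathcal N(0,I_N)$, independent of $g$ and $(K_l)$. Let $z=F(K,\epsilon\zeta+c\gamma)$, with $\gamma\sim\mathcal N(0,S(V))$ independent of $(g,\zeta)$. Call $\pi$ *consistent* if

$$z_0=\mathbb Ez,\qquad b=\mathbb E[Kz],\qquad V=\mathrm{Var}[z],\qquad\mathbb E[z\gamma^\top]=-c\,QS(V).$$

**Lemma 12.**

*(i) There is a consistent $\pi$ with $\|Q\|_{op}\le1/\mu$. If $\epsilon>0$, it can be chosen with $Q=\mathbb ER$.*

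*(ii) The inclusion $0\in\mathbb K_\theta z+\epsilon\zeta+\mathcal M(z)$ has a unique solution on $\Omega$. For every consistent $\pi$, this solution has mean $z_0$ and variance $V$, and satisfies*

$$z=F(K,\epsilon\zeta+cGz),\qquad G^*z=-c\,S(Q)\tilde z .\tag{18}$$

*Proof.* (i) Let $\epsilon>0$. Gaussian integration by parts gives $\mathbb E[z\zeta^\top]=-\epsilon\,\mathbb ER$ and $\mathbb E[z\gamma^\top]=-c\,\mathbb E[R]\,S(V)$. Consider the map

$$\pi\mapsto\big(\mathbb Ez,\ \mathbb E[Kz],\ \mathrm{Var}[z],\ -\epsilon^{-1}\mathbb E[z\zeta^\top]\big).$$

It is continuous, as one sees by writing $\gamma$ as $S(V)^{1/2}$ times a standard Gaussian vector. It preserves the compact convex set of parameters with

$$|z_0|\le2,\qquad|b|\le2\,\mathbb E\|K\|_{op},\qquad\mathrm{Tr}\,V\le4,\qquad\|Q\|_{op}\le1/\mu .$$

Brouwer's theorem gives a fixed point, which is consistent. For $\epsilon=0$, take a subsequential limit. The consistency equations are continuous in $(\pi,\epsilon)$.

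(ii) We use an iteration in the spirit of [4]. Let $\mathcal S$ be the non-empty closed set of $z\in L_2(\Omega;\mathbb R^N)$ with mean $z_0$ and variance $V$. Put $\Gamma z:=F(K,\epsilon\zeta+cGz)$.

For $z\in\mathcal S$, the triple $(K,\zeta,Gz)$ has the law of $(K,\zeta,\gamma)$. Hence $\Gamma z\in\mathcal S$ and $\mathbb E[K\,\Gamma z]=b$. Lemma 9 gives $G^*\Gamma z=-cS(Q)\tilde z$.

Take $z,z'\in\mathcal S$, and write $q=z-z'$ and $q'=\Gamma z-\Gamma z'$. Monotonicity in (16) gives

$$\mu\|q'\|^2+c^2\langle q',S(Q)q'\rangle\le-c\langle Gq,q'\rangle=-c\langle q,G^*q'\rangle=c^2\langle q,S(Q)q\rangle .$$

So $\Gamma$ is a strict contraction for the equivalent norm $(\mu\|q\|^2+c^2\langle q,S(Q)q\rangle)^{1/2}$. Its fixed point satisfies (18), and by (16) it solves the inclusion. The solution is unique because $\mathbb K_\theta$ is skew and $\mathcal M$ is strongly monotone. ∎

Now let $\mathcal M$ come from $\psi$. The inclusion in (ii) implies that $z$ is the unique saddle point of

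$$\mathcal L_\theta(z_+,z_-):=\langle z_+,\mathbb K_\theta z_-\rangle+\mathbb E\big[\psi(z_+,z_-)+\epsilon\zeta^\top(z_+-z_-)\big].$$

By anticommutation with $J$,

$$\langle z_+,\mathbb K_\theta z_-\rangle=\tfrac12\langle Jz,\mathbb K_\theta z\rangle=\langle Jz,K\bar z\rangle+\tfrac s2\langle J\tilde z,K\tilde z\rangle+c\,\langle Jz,Gz\rangle,\tag{19}$$

and $\langle Jz,Gz\rangle=-\langle Jz,G^*z\rangle$.

*Proof of Proposition 3.* Apply Lemma 12 and (19) with $\theta=\epsilon=0$. ∎

The same argument shows, for general $J$, that $\Psi(\mathbb K)$ and the law of the saddle point do not depend on $\Omega$ or on the basis. For the value, this extends to all $\psi$ by adding a vanishing quadratic term.

### C.3 Proof of Theorem 8

Adding $\frac\mu2(|z_+|^2-|z_-|^2)$ to $\psi$ changes each value by at most $\mu/2$. With $\mu=\eta^{1/12}$, the first claim therefore follows from the second.

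Assume that $\psi$ is $\mu$-strongly convex–concave, and fix $0<\epsilon\le n^{-1/2}$. Let $\phi(\theta)$ be the saddle value of $\mathcal L_\theta$. If $z$ and $z'$ are the saddle points at $\theta$ and $\theta'$, then

$$(\mathcal L_{\theta'}-\mathcal L_\theta)(z_+',z_-)\le\phi(\theta')-\phi(\theta)\le(\mathcal L_{\theta'}-\mathcal L_\theta)(z_+,z_-').$$

Also $\mu\|z-z'\|\le\|(\mathbb K_\theta-\mathbb K_{\theta'})z\|$, which tends to zero as $\theta'\to\theta$. So $\phi$ is differentiable, with $\phi'(\theta)=\partial_\theta\mathcal L_\theta(z_+,z_-)$.

Choose a consistent $\pi$ with $Q=\mathbb ER$. Put

$$v:=J\tilde z,\qquad y:=\bar z+s\tilde z .$$

From (18) and (19),

$$\phi'(\theta)=c\,\big(\tfrac12\langle v,K\tilde z\rangle-s\,\langle v,S(Q)\tilde z\rangle\big).$$

Since $\mathbb Ev=0$ and $S$ is self-adjoint,

$$s\,\langle v,S(Q)\tilde z\rangle=\mathbb E\big\langle R,\,S(\mathbb E[vy^\top])\big\rangle_F .$$

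For the other term, recall that $z=F(K(g),h)$, where $h=\epsilon\zeta+cGz$ is independent of $g$ and has a density. By (16),

$$F(K',h)=F\Big(K,\ h+(K'-K)\big(z_0+s(F(K',h)-z_0)\big)\Big).$$

It follows that $\partial_az=-R\,(\partial_aK)\,y$ for almost every $(g,h)$.

Apply the first identity of (13) to the entries of the centered symmetric matrix $JK$, with $h$ fixed. As $\hat\partial_aK$ is skew, this gives

$$\tfrac12\langle v,K\tilde z\rangle=\sum_a\mathbb E\big[v^\top(\hat\partial_aK)\,\partial_az\big]=\mathbb E\langle R,Y(v,y)\rangle_F .$$

Therefore

$$|\phi'(\theta)|\le\mu^{-1}\,\mathbb E\big\|Y(v,y)-S(\mathbb E[vy^\top])\big\|_{tr}.$$

By Lemma 13 below, this is at most $C\eta^{1/4}/\mu^2$. The values $\phi(0)$ and $\phi(\pi/2)$ are within $2\epsilon\sqrt N$ of $\Psi(\mathbb K)$ and $\Psi(K)$. Integrating over $\theta$ and letting $\epsilon\to0$ completes the proof. ∎

### C.4 The remaining bound

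**Lemma 13.** *In the setting of Appendix C.3,*

$$\mathbb E\big\|Y(v,y)-S(\mathbb E[vy^\top])\big\|_{tr}\le C\eta^{1/4}/\mu .$$

*Proof.* We have $|v|,|y|\le4$. Put $\varpi:=C/(\mu^2n)$. By (10), (11) and (17), $z$ has the law of a $\sqrt\varpi$-Lipschitz function of a standard Gaussian vector. Thus, for smooth $f$,

$$\mathrm{Var}\,f(z)\le\varpi\,\mathbb E|\nabla f(z)|^2 .\tag{20}$$

In particular, $\|V\|_F^2\le\|V\|_{op}\mathrm{Tr}\,V\le4\varpi$.

Let $e=(i,j)$ range over the at most $mk$ ordered pairs with $i\sim j$. Set $I_e:=I_i\cup I_j$, and

$$\omega_e:=v_i''y_j'',\qquad A:=\sum_e\omega_e\Delta_e,\qquad B_{ij}:=v'^\top\Delta_{ij}\,y' .$$

By (14), the block-diagonal part of $Y$ is $S(vy^\top)+\frac1m\mathrm{diag}(A,B)$. The off-diagonal blocks contribute at most $C/\sqrt n$, by (15).

**Step 1: The covariance part.** With $\mathsf e_\alpha$ the standard basis of $\mathbb R^N$,

$$\sum_\alpha\|S(\mathsf e_\alpha y^\top)\|_F^2=\frac1{m^2}\sum_{i\sim j}|\Sigma_{ij}y'|^2+\frac1{m^2}\sum_i\Big\|\sum_{j\sim i}y_j''\Sigma_{ij}\Big\|_F^2\le\Big(\frac1n+\frac d{n^2}\Big)|y|^2 .$$

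The analogous bound holds for $S(v\mathsf e_\alpha^\top)$. Apply (20) to each entry of $S(vy^\top)$, and use $\|\cdot\|_{tr}\le\sqrt N\|\cdot\|_F$ and $N\le Cm$. This gives

$$\mathbb E\|S(vy^\top)-S(\mathbb E[vy^\top])\|_{tr}\le C\sqrt{N\varpi/n}\le C\sqrt\eta/\mu .$$

**Step 2: Resampling.** A superscript $e$ means that the coordinates of $g$ in $I_e$ have been replaced by independent copies, with $h$ and $\pi$ unchanged. A resampled quantity keeps its law and is independent of $\Delta_e$.

Only rows $j\sim i$ depend on the coordinates in $I_i$. Since $\|Dx_j\|_{op}\le1$ and $\|Dx_j\|_F\le\sqrt d$,

$$\sum_{a\in I_i}|(\partial_aK)y|^2\le\frac km|y'|^2+\frac{dk}m\sum_{j\sim i}(y_j'')^2 .$$

The sum of the right side over $i$ is at most $Ck$. The conditional Poincaré inequality gives

$$\mathbb E|z-z^e|^2\le2\mu^{-2}\sum_{a\in I_e}\mathbb E|(\partial_aK)y|^2 .$$

Each index occurs in at most $2k$ pairs, so

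$$\sum_e\mathbb E|z-z^e|^2\le Ck^2/\mu^2 .\tag{21}$$

**Step 3: The matrix $B$.** Replacing $z$ by $z^e$ in $B_e$, while keeping $\Delta_e$, changes $B_e$ by at most $C|z-z^e|$.

Given $\Delta_e$, the resulting variable has variance at most $C\varpi$, by (20). Its conditional mean is $\langle\Delta_e,s(JV)_{11}\rangle_F$. By Lemma 10, this mean has second moment at most $18\|V\|_F^2\le C\varpi$.

With (21), we get $\mathbb E\|B\|_F^2\le Ck^2/\mu^2+Cmk\varpi\le Ck^2/\mu^2$. Hence

$$m^{-1}\mathbb E\|B\|_{tr}\le Ck/(\mu\sqrt m)=C\sqrt\eta/\mu .$$

**Step 4: The matrix $A$.** By (20), each coordinate satisfies $\mathbb E\tilde z_\alpha^2\le\varpi$ and $\mathbb E\tilde z_\alpha^4\le5\varpi\,\mathbb E\tilde z_\alpha^2$. Therefore

$$\sum_e\mathbb E\omega_e^2\le2k\varpi|\bar z|^2+2k\sum_\alpha\mathbb E\tilde z_\alpha^4\le C\eta/\mu^2 .\tag{22}$$

This holds however localized $\bar z$ is, because $v$ is centered.

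Write $a^2:=\mathbb E\|A\|_F^2$ as

$$a^2=\sum_e\mathbb E\big[\omega_e\langle\Delta_e,A^e\rangle_F\big]+\sum_e\mathbb E\big[\omega_e\langle\Delta_e,A-A^e\rangle_F\big].$$

Independence and Lemma 10 give $\mathbb E\langle\Delta_e,A^e\rangle_F^2\le18a^2$. By the Cauchy–Schwarz inequality and (22), the first sum is at most $Ca\sqrt{mk\eta}/\mu$.

For the second sum, write $f\approx e$ if $I_f\cap I_e\ne\emptyset$. Each $e$ has at most $4k^2$ such pairs $f$, and $\Delta_f^e=\Delta_f$ for all others. We also have $\|\Delta_f\|_F\le2\sqrt d$ and $\sum_f|\omega_f-\omega_f^e|\le Ck|z-z^e|$. Hence

$$\|A-A^e\|_F\le C\sqrt d\,\Big(k|z-z^e|+\sum_{f\approx e}|\omega_f|\Big).$$

By (21) and (22), the second sum is at most

$$Cd\,\mathbb E\Big[k\sum_e|\omega_e||z-z^e|+4k^2\sum_e\omega_e^2\Big]\le Cdk^2\sqrt\eta/\mu^2 .$$

Thus $a^2\le C\mu^{-2}(mk\eta+dk^2\sqrt\eta)$. Since $dk\le\kappa m$,

$$m^{-1}\mathbb E\|A\|_{tr}\le\sqrt d\,a/m\le C\eta^{1/4}/\mu .$$

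Adding the bounds proves the lemma. ∎

## D Proofs for Sections 3 and 4

### D.1 Proof of Corollary 2

The Wasserstein bound follows from Theorem 1 and Lemma 11. It controls $\mathbb Eh(\hat w)-\mathbb Eh(w^*)$, so it remains to bound $\mathrm{Var}\,h(\hat w)$.

Put $\nu=\eta^{1/12}$. We may assume $\nu\le\mu$, since otherwise the claim is trivial. Subtracting $\nu|u|^2/2$ from $\psi$ moves $\hat w$ by at most $\sqrt{\nu/\mu}$. By strong monotonicity and (10), the new minimizer is $C/(\nu\sqrt n)$-Lipschitz in $g$. Hence

$$\mathrm{Var}\,h(\hat w)\le C\nu/\mu+C/(\nu^2n)\le C\nu/\mu .\qquad∎$$

### D.2 Proof of Proposition 4

Let $d$ be a power of two, and let $H$ be a $d\times d$ Hadamard matrix. Take $2d$ independent standard Gaussian observations $g_j',g_j\in\mathbb R^d$, $j\le d$. Repeat each $g_j'$ exactly $d$ times. Augment each $g_j$ by the $d$ sign patterns in the rows of $H$. Then $k=d$ and $n=2d$.

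Let $X_1$ and $X_2$ be the corresponding halves of $\sqrt2X$. There is an orthogonal matrix $O$ with $OX_2w=(g_{ji}w_i/\sqrt d)_{j,i}$. For the unit vector $u_1=\mathbf 1/d$, the vector $\xi:=X_1^\top u_1\sim\mathcal N(0,I/d)$ is independent of $X_2$.

Set $\alpha=1/25$ and $\psi=0$. Let $\mathcal W$ be the unit ball, and let $\mathcal U=\{(u_1,u_2)/\sqrt2:|Ou_2|_\infty\le\alpha/d\}$. Then

$$2\Phi(X)=\min_{|w|\le1}\ \xi^\top w+\frac\alpha d|OX_2w|_1 .$$

The choice $w=-\xi/|\xi|$ gives $2\,\mathbb E\Phi(X)\le-1+2\alpha/\pi+o(1)$.

For the surrogate, $O\mathbb X_2\xi$ is centered Gaussian with entries of variance $d^{-2}$. So the functional $w\mapsto d^{-1}\mathbb E|O\mathbb X_2w|_1$ equals $\sqrt{2/\pi}$ at $w=-\xi$. It is $2$-Lipschitz on $L_2$, since by (3) the norm of $\mathbb X_2$ is at most $\|\mathbb EX_2^\top X_2\|_{op}^{1/2}+\|\mathbb EX_2X_2^\top\|_{op}^{1/2}\le2$.

For feasible $w$ and $t=\|w+\xi\|$, we have $\langle\xi,w\rangle\ge t^2/2-1$. Therefore

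$$2\Phi(\mathbb X)\ge\min_t\big\{t^2/2-1+\alpha\sqrt{2/\pi}-2\alpha t\big\}=-1+\alpha\sqrt{2/\pi}-2\alpha^2 .$$

Thus $\Phi(\mathbb X)-\mathbb E\Phi(X)\ge10^{-3}$ for large $d$. Appending $(L-1)m$ zero rows divides $\eta$ by $L$ and both values by $\sqrt L$. ∎

### D.3 Proof of Theorem 5

The last claim is Lemma 11.

**Step 1: $X^\top u$ is Gaussian given the scores.** Fix $|w|\le1$ and $u\in\mathcal C$. Let $\xi\sim\mathcal N(0,\mathrm{Var}[X^\top u])$ be independent of $X$. We claim that

$$W_1\big((X^\top u,Xw),(\xi,Xw)\big)\le Cn^{-1/4}.\tag{23}$$

Form $Y$ with $v=y=(w,u)$. The matrices $\Delta_e$ and $\Delta_f$ are independent unless $e\approx f$, and $|u_iu_j|\le1/m$. So

$$\mathbb E\|Y_{11}-\mathbb EY_{11}\|_{tr}\le\frac{\sqrt d}m\big(mk\cdot4k^2\cdot4d\cdot m^{-2}\big)^{1/2}\le\frac C{\sqrt n}.$$

Let $f$ be smooth with $\|\nabla^2f\|_{op}\le1/\beta$. By (13) and (15),

$$\Big|\frac d{d\theta}\mathbb Ef(sX^\top u+c\xi,Xw)\Big|\le\beta^{-1}\mathbb E\big[\|Y_{11}-\mathbb EY_{11}\|_{tr}+\|Y_{12}\|_{tr}\big]\le\frac C{\beta\sqrt n}.$$

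By Lasry–Lions regularization [12] and mollification, every bounded $1$-Lipschitz function is uniformly within $C\beta$ of such an $f$, in any dimension. Taking $\beta=n^{-1/4}$ proves (23).

**Step 2: Upper bound.** By approximation, we may assume that $\psi$ is strongly convex–concave. Let $(w,u)$ and $(w',u')$ be the saddle points for $\mathbb X$ and $\mathbb X'$. The means $\bar w'\in\mathcal W$ and $\bar u\in\mathcal C$ do not depend on the probability space.

By (23), applied to both designs, we can couple $X$ and $X'$ so that

$$\mathbb E\big|\big((X-X')^\top\bar u,\ (X-X')\bar w'\big)\big|\le\varrho+Cn^{-1/4}.$$

Build both surrogates over this coupling, with the same Gaussian matrices and the same basis. Evaluate both objectives at $(w',u)$. The saddle inequalities give

$$\Phi(\mathbb X)-\Phi(\mathbb X')\le\mathbb E\big[u^\top(X-X')\bar w'+\bar u^\top(X-X')w'\big]\le2\varrho+Cn^{-1/4}.$$

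Exchange the two designs, and apply Theorem 1 to each.

**Step 3: Lower bound.** Fix $w_0\in\mathcal W$. Add $t|w-w_0|$ to $\psi$ and let $t\to\infty$. This shows that the expected values also differ by at most $\mathcal D$ when $\mathcal W$ is replaced by $\{w_0\}$.

Take $\mathcal U=\mathcal C$ and $\psi=-\lambda|u|^2/2$, with maximizers $\hat u$ and $\hat u'$. Lemma 11, with signs reversed, gives $W_2(\hat u,\hat u')^2\le4\mathcal D/\lambda$.

The vector $\lambda\hat u$ is $Xw_0$ with each coordinate clipped at $\pm\lambda/\sqrt m$. The centered scores have fourth moments at most $5$, by the Poincaré inequality. So $\|\lambda\hat u-Xw_0\|\le\sqrt5/\lambda$, and likewise for $X'$. Hence

$$W_2(Xw_0,X'w_0)\le2\sqrt{\lambda\mathcal D}+2\sqrt5/\lambda .$$

The infimum of the right side over $\lambda$ is at most $7\mathcal D^{1/3}$. ∎

## E Proofs for Sections 5 and 6

### E.1 Implicit equations

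**Lemma 14.** *Let $f:\mathbb R^N\to\mathbb R^N$ be $\frac12$-Lipschitz with $|f(0)|\le\frac14$. The equations $\hat z+K\hat z=f(\hat z)$ and $z^*+\mathbb Kz^*=f(z^*)$ have unique solutions, and $W_2(\hat z,z^*)\le C\eta^{1/48}$.*

*Proof.* The inverses of $I+K$ and $I+\mathbb K$ have norm at most one. Banach's theorem gives existence and uniqueness, and also $|\hat z|\le\frac12$.

We turn the equation into a saddle problem, following an idea of Krauss [11]. The map $P(z):=z/2-f(z)$ is monotone, and $|P|\le2$ on the unit ball $\mathcal B$. For $z,z'\in\mathcal B$, define

$$\psi(z,z'):=\frac{|z|^2-|z'|^2}4+\sup_\nu\Big\{\int P(q)^\top(z-q)\,\nu(dq)-2\,\Big|\int q\,\nu(dq)-z'\Big|\Big\},$$

where $\nu$ ranges over probability measures on $\mathcal B$. The supremum is Lipschitz in $(z,z')$ and convex in $z$. It is concave in $z'$, because the expression in braces is jointly concave in $(\nu,z')$.

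Taking $\nu$ to be the point mass at $z'$ gives a lower bound, and monotonicity of $P$ gives an upper bound:

$$(z'-f(z'))^\top(z-z')\le\psi(z,z')\le(z-f(z))^\top(z-z').\tag{24}$$

Consider $\min_z\max_{z'}z^\top Kz'+\psi(z,z')$. With $z=(w_1,u_2)$ and $z'=(w_2,u_1)$, this is a problem of Appendix A for the design $\mathrm{diag}(X,X)$. By (24) and skew-symmetry, $(\hat z,\hat z)$ is its saddle point.

Let $\mathcal M$ be $I-f$ plus the normal cone of $\mathcal B$. Let $z^\circ$ solve $0\in\mathbb Kz^\circ+\mathcal M(z^\circ)$, as in Lemma 12. The residual

$$r:=z^\circ+\mathbb Kz^\circ-f(z^\circ)$$

satisfies $\langle r,z-z^\circ\rangle\ge0$ for all random $z\in\mathcal B$. By (24), the surrogate objective is at least $\langle r,z-z^\circ\rangle\ge0$ at $(z,z^\circ)$. It is at most $\langle r,z^\circ-z'\rangle\le0$ at $(z^\circ,z')$. So $(z^\circ,z^\circ)$ is the surrogate saddle point. Theorem 8 and Lemma 11 give

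$$W_2(\hat z,z^\circ)^2\le C\eta^{1/12}.$$

Since $|\hat z|\le\frac12$, the event $|z^\circ|=1$ has probability at most $C\eta^{1/12}$. Outside this event, $r=0$. By (18),

$$\mathbb Kz^\circ=Kz_0+b+Gz^\circ+S(Q)\tilde z^\circ,$$

which is bounded in $L_4$ by (11) and (12). Hölder's inequality gives $\|r\|\le C\eta^{1/48}$. Finally, $\|z^\circ-z^*\|\le2\|r\|$ by strong monotonicity. ∎

### E.2 Proof of Theorem 6

Constants now depend on $(\kappa,L,T)$. Both sequences are bounded in $L_2$, so we may assume that $\eta$ is small.

For $\alpha\in(0,1]$, replace $K$ in (8) by $K^\alpha:=K(I+\alpha K)^{-1}$. We have $\|K^\alpha\|_{op}\le\|K\|_{op}$ and $\|K^\alpha-K\|_{op}\le\alpha\|K\|_{op}^2$. By induction and (12), the outputs change by at most $C\alpha$ in $L_2$. The same holds for the bounded operator $\mathbb K$.

In the modified iteration, put $p^t:=(I+\alpha K)^{-1}z^t$, so that $y^t=(z^t-p^t)/\alpha$. By induction, $z^t=h_t(p^1,\dots,p^{t-1})$, and $y^t$ is a function of $p^1,\dots,p^t$. These functions do not involve $K$. Their Lipschitz constants and their norms at zero are at most $\Lambda:=C\alpha^{-T}\ge1$.

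Set $\beta:=1/(4\Lambda\sqrt T)$ and $q^t:=\beta^tp^t$. The iteration is equivalent to the system

$$q^t+\alpha Kq^t=\beta^th_t\big(\beta^{-1}q^1,\dots,\beta^{-(t-1)}q^{t-1}\big),\qquad t\le T.$$

As a function of $(q^1,\dots,q^T)$, the right side is $\frac14$-Lipschitz and has norm at most $\frac14$ at zero. The modified surrogate iteration satisfies the same system with $\mathbb K$.

Apply Lemma 14 to the design $\alpha\,\mathrm{diag}(X,\dots,X)$. The outputs are $\sqrt T\Lambda\beta^{-T}$-Lipschitz functions of $q$. Hence

$$W_2\big((y^t),(y_*^t)\big)\le C\alpha+C\alpha^{-T(T+1)}\eta^{1/48}.$$

Choosing $\alpha$ as a small power of $\eta$ proves the bound.

For (9), put $\gamma^t:=Gz_*^t$. By induction, $z_*^t$ is a function of $X$ and $\gamma^1,\dots,\gamma^{t-1}$, and Lemma 9 gives $-G^*z_*^t=\sum_{r<t}S(Q_{tr})\tilde z_*^r$. ∎

### E.3 Proof of Corollary 7

Let $w^1$ be the minimizer of $\rho$. Then $|\hat w-w^1|\le\|X\|_{op}/\sqrt\mu$. Run proximal gradient descent:

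$$u^t=Xw^t,\qquad w^{t+1}=\mathrm{prox}_{\beta\rho}(w^t-\beta X^\top u^t).$$

By (12), we can choose $\beta=\beta(\kappa)$ so that $\beta\|X\|_{op}^2\le1$ with probability at least $1-e^{-n}$. On that event, each step contracts by the factor $(1+\beta\mu)^{-1}$. Off that event, the iterates are bounded by polynomials in $\|X\|_{op}$. With constants that may depend on $\mu$,

$$\|\hat w-w^T\|\le C(1+\beta\mu)^{-T}+C_Te^{-n/4}.$$

The same holds for $X'$, and $n\ge1/\eta\to\infty$. By Theorem 6, it suffices to show that the law of the surrogate iterate $w_*^T$ depends only on the covariance of $X$.

We drop the asterisk, and write

$$\gamma_1^t:=\sum_lZ_l'^\top\mathbb E[\chi_lu^t],\qquad\gamma_2^t:=\sum_lZ_l\,\mathbb E[\chi_lw^t].$$

These two Gaussian families are independent of each other and of $X$. We prove by induction that:

- $w^t$ is a function of $(\gamma_1^r)_{r<t}$;
- $u^t$ is a linear function of $(X\bar w^r,\gamma_2^r)_{r\le t}$;
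- these functions, and the covariances of the Gaussian families, are determined by $(\Sigma_{ij})$.

Suppose the claim holds up to $w^t$. Then $w^t$ is independent of $X$, so $\mathbb E[Xw^t]=0$. By (3) and Lemma 9, $u^t=\mathbb Xw^t$ equals $X\bar w^t+\gamma_2^t$ plus a linear function of $u^1,\dots,u^{t-1}$. Thus $u^t$ has the stated form, and $\bar u^t=0$.

Its covariances with $u^1,\dots,u^t$, its regression on $(\gamma_2^r)_{r\le t}$, and the vector $\mathbb E[X^\top u^t]$ involve only second moments of $X$. By Lemma 9 again, $\mathbb X^*u^t$ equals $\mathbb E[X^\top u^t]+\gamma_1^t$ plus a linear function of $\tilde w^1,\dots,\tilde w^t$. This proves the claim for $w^{t+1}$.

Letting first $\eta\to0$ and then $T\to\infty$ completes the proof. ∎
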